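\documentclass{article}
\usepackage[lmargin=3cm, rmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\eps{\varepsilon}
\def\cZ{\mathcal{Z}}\def\cX{\mathcal{X}}\def\cS{\mathcal{S}}\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}\def\cQ{\mathcal{Q}}\def\cI{\mathcal{I}}\def\cO{\mathcal{O}}
\def\bG{\mathbf{G}}\def\bT{\mathbf{T}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bI{\mathbf{I}}\def\bU{\mathbf{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Wid}{Width}
\DeclareMathOperator{\vol}{vol}

\title{Optimal pseudo-inputs for determinantal point processes:\\
when they form a lattice, and when they do not}
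\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference for determinantal point processes (DPPs) maximizes a bound on the likelihood over the locations of $m$ pseudo-inputs. Bardenet and Titsias observed that the optimized locations form grids. We study the global optimizers of this nonconvex problem for the Gaussian kernel. In the plane, for a flat base measure of large intensity and a small enough density of pseudo-inputs, we prove that they are locally a triangular lattice, up to $O(\sqrt m)$ defects. No assumption is made on the competing configurations. The same holds for the trace error, which is the integrated mean squared error of kriging. Below a critical density, the variational bound binds the pseudo-inputs into a crystal whose spacing does not depend on $m$. In dimensions $3$, $4$ and $8$, among configurations with boundedly many points per unit ball, this crystal is the face-centered cubic, $D_4$ and $E_8$ lattice. Finally, we show that grids do not stay optimal. For large intensities, one pseudo-input per data point is the threshold for the bound to be accurate, and in every dimension $d\geq 2$ all lattices miss this threshold by a constant factor.
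\end{abstract}

\section{Introduction}
\label{s:intro}

Determinantal point processes (DPPs) are models for repulsive point patterns \cite{KuTa12,LaMoRu15} whose likelihood involves a Fredholm determinant. Following an idea from sparse Gaussian processes \cite{Tit09}, Bardenet and Titsias \cite{BaTi15} enclosed this determinant between two bounds that need no eigenfunctions. The bounds depend instead on $m$ points, the pseudo-inputs, which are optimized numerically. Two descriptions of the outcome are offered in \cite{BaTi15}: the optimized points lie on neat grids, and they resemble an ideal sample of the DPP. This paper asks where the best pseudo-inputs really are. The question is not specific to DPPs. The distance between the two bounds is the trace error of a Nystr\"om approximation, and also the integrated mean squared error criterion for designing computer experiments \cite{SWMW89}.

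Earlier answers are of two kinds. Random pseudo-inputs drawn by volume sampling have an error that can be bounded in terms of the spectrum \cite{GuSi12,BuRaWi19,BeBaCh20}, which does not locate the optimum. K\"unsch, Agrell and Hamprecht \cite{KuAgHa05} optimize the interpolation error \emph{among lattices}: the best one is the densest packing at low sampling rates, and its dual at high rates. Showing that a lattice beats \emph{all} configurations is a crystallization problem \cite{BlLe15}. Such theorems are known for suitable two- and three-body potentials \cite{The06,FlTh15}, and for completely monotone pair potentials in dimensions $8$ and $24$ \cite{CKMRV22}, with a recent preprint for the plane \cite{OAI26}. We know of none for pseudo-inputs in dimension $d\geq 2$.

Two features keep these theorems from applying. First, the objective contains the inverse of the Gram matrix, so that any number of points interact. Second, merging points has a bounded cost. A cluster observes derivatives and can extrapolate far away, and coalescing points have indeed been found in numerically optimal designs \cite{CrSt15}. Our main contribution is to prove that sparse optimal pseudo-inputs nevertheless crystallize. The key tool is an identity that writes the interaction part of the trace error as a mean square, and lets us remove clusters by rank arguments, with no control of condition numbers. We also show that when the pseudo-inputs are about as many as the data points, a sample of the DPP beats every lattice. Each description in \cite{BaTi15} thus has its own regime.

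In Section~\ref{s:setting}, we recall the bounds and state the crystallization theorems. In Section~\ref{s:apart}, we prove the identity and use it to separate the points. In Section~\ref{s:crystal}, we prove that separated optimal points crystallize. Section~\ref{s:many}, which only relies on Section~\ref{s:def}, treats the regime where lattices lose. We discuss what is left open in Section~\ref{s:discussion}.

\section{Pseudo-inputs for Gaussian DPPs}
\label{s:setting}

\subsection{Definition and bounds}
\label{s:def}

We choose the unit of length and the normalization of the intensity $\kappa>0$ so that the kernel and base measure are
$$
L(x,y)=e^{-2|x-y|^2},\qquad d\mu=\kappa\,(4/\pi)^{d/2}\,\mathbf{1}_\Omega(x)\,dx,\qquad \Omega=[0,R]^d .
$$
For a set $\cZ=\{z_1,\dots,z_m\}$ of distinct points, let $\bG_p=((e^{-p|z_i-z_j|^2}))$, so that $\bG_2$ is the Gram matrix of $L$. Let $\cL$ and $\cQ_\cZ$ be the operators on $L^2(\mu)$ with kernels $L$ and $Q_\cZ(x,y)=L(x,\cZ)\bG_2^{-1}L(\cZ,y)$. Then $0\leq\cQ_\cZ\leq\cL$, and \cite[Proposition 2]{BaTi15} reads
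$$
\log\det(\cI+\cQ_\cZ)\leq\log\det(\cI+\cL)\leq\log\det(\cI+\cQ_\cZ)+\tr(\cL-\cQ_\cZ).
$$
With $h(t)=t-\log(1+t)$, we consider the two criteria
$$
\Gap(\cZ)=\tr h(\cL)-\tr h(\cQ_\cZ),\qquad \Wid(\cZ)=\tr(\cL-\cQ_\cZ).
$$
The gap is the log likelihood of a realization minus its variational lower bound, and is what variational inference minimizes over $\cZ$. The width is the distance between the two bounds. It is also the integrated posterior variance of a Gaussian process with covariance $L$ observed on $\cZ$.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\bT=\bG_2^{-1/2}\bG_1\bG_2^{-1/2}$, and define
$$
D(\cZ)=\sum_{i}(1-\lambda_i),\qquad H(\cZ)=\sum_i\log\frac{1+\kappa\lambda_i}{1+\kappa},\qquad E_\kappa=D+\frac{H}{\kappa},\qquad E_\infty=D.
$$
The nonzero eigenvalues of $\cQ_\cZ$ are those of $\bG_2^{-1}\mathbf{\Psi}$, where $\mathbf{\Psi}_{ij}=\int L(z_i,x)L(x,z_j)d\mu(x)$. We have $\mathbf{\Psi}\preceq\kappa\bG_1$, with equality if $\Omega$ is replaced by $\R^d$. Since $h$ is increasing and $1$-Lipschitz,
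\begin{equation}
\Gap(\cZ)\geq \tr h(\cL)-mh(\kappa)+\kappa E_\kappa(\cZ),\qquad
\Wid(\cZ)\geq\tr\cL-m\kappa+\kappa E_\infty(\cZ),
\label{e:flat}
\end{equation}
and the slack in each inequality is at most $\kappa(4/\pi)^{d/2}\int_{\R^d\setminus\Omega}Q_\cZ(x,x)dx$.

We shall use the following description of $\bT$. The functions $\omega\mapsto e^{-i\omega\cdot z_j}$ have Gram matrix $\bG_2$ in $L^2(\mathcal{N}(0,4I_d))$. For a bounded function $f$, let $\bT_f$ be the compression to their span of the multiplication by $f$, written in the basis orthonormalized by $\bG_2^{-1/2}$. Then $\|\bT_f\|\leq\sup|f|$, and
$$
\bT=\bT_\varphi,\qquad \varphi(\omega)=2^{d/2}e^{-|\omega|^2/8}.
$$
In particular $0<\lambda_i\leq2^{d/2}$, and the eigenvalues attached to a subset of $\cZ$ interlace those of $\cZ$.

\subsection{Optimal pseudo-inputs}
\label{s:results}

Let $\Lambda_2,\Lambda_3,\Lambda_4,\Lambda_8$ be the triangular, face-centered cubic, $D_4$ and $E_8$ lattices, scaled to have minimal distance $1$. Write $B(x,r)$ for the closed ball. A point $z\in\cZ$ is \emph{$(r,\zeta)$-regular} for $a\Lambda_d$ if there are an isometric copy $\Gamma\ni z$ of $a\Lambda_d$ and an injection $\Gamma\cap B(z,r)\to\cZ$ that moves points by at most $\zeta$ and whose range contains $\cZ\cap B(z,r-\zeta)$. A family of sets \emph{crystallizes on $a\Lambda_d$} if, for all fixed $r,\zeta>0$, all but $O(m^{1-1/d})$ of their points are $(r,\zeta)$-regular. This is the order of the number of boundary points of a perfect crystal.

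We fix a density $\rho$, set $m=\lfloor\rho R^d\rfloor$ and let $R\to\infty$. A \emph{near-minimizer} is an $m$-point subset of $\Omega$ whose criterion exceeds the infimum by at most $R^{d-1}$.

\begin{theo}
\label{t:plane}
Let $d=2$. There are $\kappa_0,\rho_0>0$, and lengths $a_\kappa$ with $a_\kappa^2=\log(3\kappa)+o(1)$ as $\kappa\to\infty$, with the following properties. Let $0<\rho\leq\rho_0$ and $a_\rho=(2/(\sqrt3\rho))^{1/2}$.
\begin{enumerate}
\item[(i)] If $\kappa\geq\kappa_0$, the near-minimizers of the gap crystallize on $\min(a_\rho,a_\kappa)\Lambda_2$.
\item[(ii)] For any $\kappa$, the near-minimizers of the width crystallize on $a_\rho\Lambda_2$.
\end{enumerate}
\end{theo}

\begin{theo}
\label{t:higher}
Let $d\in\{3,4,8\}$ and $M\geq1$, and only allow sets with at most $M$ points in each unit ball. There are $\kappa_0$ and lengths $a_\kappa$, with $a_\kappa^2=\log(3\kappa)+o(1)$, such that if $\kappa\geq\kappa_0$ and $\rho$ is less than the density of $a_\kappa\Lambda_d$, the near-minimizers of the gap crystallize on $a_\kappa\Lambda_d$.
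\end{theo}

To see where $a_\kappa$ comes from, take two points and let $t=e^{-|z_1-z_2|^2}$. Then $\lambda_\pm=(1\pm t)/(1\pm t^2)$, so that $E_\kappa\approx2t^3-t^2/\kappa$ for small $t$ and large $\kappa$. The trace term repels, the determinant attracts, and they balance at $t=1/(3\kappa)$. When $a_\kappa<a_\rho$, the optimal pseudo-inputs therefore leave part of the window empty. Since this crystal needs no walls, it also forms under the Gaussian base measure used in \cite{BaTi15}.

\begin{coro}
\label{c:gauss}
Let $d=2$, $\kappa\geq\kappa_0$, and $d\mu=\kappa(4/\pi)e^{-|x|^2/R^2}dx$. If the gap of an $m$-point subset of $\R^2$ is within $\sqrt m$ of the infimum, then for fixed $r,\zeta$, all but $O(\sqrt m+m^2/R^2)$ of its points are $(r,\zeta)$-regular for $a_\kappa\Lambda_2$.
\end{coro}

The proofs are completed in Section~\ref{s:end}. Until then, $c$ and $C$ denote positive constants that depend only on $d$, and on $M$ when $d\geq3$. Sets in dimension $d\geq3$ are assumed to satisfy the restriction of Theorem~\ref{t:higher}.

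\section{Keeping the pseudo-inputs apart}
\label{s:apart}

Call $e^{-|z-z'|^2}$ the \emph{overlap} of $z$ and $z'$. Let $\tau(\cZ)$ be the largest overlap of two distinct points of $\cZ$, and $\tau(\cZ)=0$ if $|\cZ|\leq1$. In this section, we show that one lowers $E_\kappa$ by deleting points until $\tau(\cZ)$ is small.

\subsection{A trace identity}

Let $\xi\sim\mathcal{N}(0,I_d)$, and define the random matrices
$$
\bU=\mathrm{diag}(e^{i\xi\cdot z_j}),\qquad \bX=\bU\bG_{3/2}\bU^*,\qquad \bY_\cZ=\bG_1^{1/2}(\bX^{-1}-\bG_2^{-1})\bX^{1/2}.
$$

\begin{prop}
\label{p:identity}
For every finite set in any dimension, $D(\cZ)=\E\|\bY_\cZ\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. In particular, $\tr(\bG_2^{-1}\bG_1)\leq m$.
\end{prop}

\begin{proof}
Entrywise, $\E\,\bU\bG_p\bU^*=\E\,\bU^*\bG_p\bU=\bG_{p+1/2}$. Hence $\E\bX=\bG_2$ and $\E\tr(\bG_1\bX^{-1})=\E\tr(\bU^*\bG_1\bU\bG_{3/2}^{-1})=m$. Therefore
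$$
\E\|\bY_\cZ\|_F^2=\E\tr\big[\bG_1(\bX^{-1}-2\bG_2^{-1}+\bG_2^{-1}\bX\bG_2^{-1})\big]=m-\tr(\bG_2^{-1}\bG_1).\qedhere
$$
\end{proof}

In words, $m$ pseudo-inputs never explain more variance than $m$ isolated ones. The proof uses the variance form of Choi's inequality $(\E\bX)^{-1}\preceq\E\bX^{-1}$ \cite{Cho74}. With $\bG_1$ replaced by the all-ones matrix, the inequality would say that magnitude is at most cardinality, which was recently proved in \cite{GoMe25}.

To make the identity quantitative, let $\|\cdot\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values. This is a unitarily invariant norm.

\begin{lemma}
\label{l:three}
There are $\tau_0\in(0,1/2)$ and $C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is $c(\delta)>0$ such that, if $\bT$ has $j$ eigenvalues $\geq1+\delta$, then $\E\|\bY_\cZ\|_{(j)}^2\geq c(\delta)j$.
\item[(b)] If $\cZ'\subset\cZ$, $|\cZ\setminus\cZ'|\leq k$ and $\tau(\cZ')\leq\tau_0$, then
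$D(\cZ)\geq D(\cZ')+\E\|\bY_\cZ\|_{(k)}^2-C_1k\,\tau(\cZ')^3$.
\item[(c)] If $\tau=\tau(\cZ)\leq\tau_0$ and $z$ belongs to a closest pair, then $D(\cZ)-D(\cZ\setminus z)\geq\tau^3$ and $|H(\cZ)-H(\cZ\setminus z)|\leq C_1\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\bG_2^{-1/2}\bX\bG_2^{-1/2}=\bT_{f_\xi}$ with $f_\xi(\omega)=(4/3)^{d/2}e^{|\xi|^2/2}e^{-|\omega-4\xi|^2/24}$. Thus
$$
\bT(\bI-\bT_{f_\xi})=(\bG_2^{-1/2}\bG_1^{1/2})\,\bY_\cZ\,(\bX^{1/2}\bG_2^{-1/2}),
$$
and the outer factors have squared norms at most $2^{d/2}$ and $\sup f_\xi$. Convolutions of a fixed Gaussian with continuous compactly supported functions are dense in $C_0(\R^d)$. Given $\epsilon>0$, there is therefore such a function $w$ with $\sup|\E[w(\xi)f_\xi]-\varphi|\leq\epsilon$. Since $f_\xi$ and $\varphi$ have integral $1$ against $\mathcal{N}(0,4I_d)$, we also have $|\E w(\xi)-1|\leq\epsilon$. So $\bT(\bI-\bT)$ differs from $\E[w(\xi)\bT(\bI-\bT_{f_\xi})]$ by at most $2^{d/2+1}\epsilon$ in operator norm, and
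$$
\delta\sqrt j\leq\|\bT(\bI-\bT)\|_{(j)}\leq C_\epsilon\,\E\|\bY_\cZ\|_{(j)}+2^{d/2+1}\epsilon\sqrt j .
$$
Take $\epsilon=2^{-d/2-2}\delta$.

(b) If $\tau=\tau(\cZ')\leq1/2$, counting points in shells shows that the rows of $\bG_p(\cZ')-\bI$ sum to at most $C\tau^p$, for $1\leq p\leq 2$. For small $\tau_0$ this gives $\|\bY_{\cZ'}\|\leq C\tau^{3/2}$. Denote by primes the principal submatrices indexed by $\cZ'$. The matrix
$$
\tilde\bY=\bG_1^{1/2}\big[(\bX'^{-1}-\bG_2'^{-1})\oplus0\big]\bX^{1/2}
$$
has the same nonzero singular values as $\bY_{\cZ'}$. By block inversion, $\bY_\cZ-\tilde\bY$ has rank at most $2k$. The $i$th singular value of $\bY_\cZ$ is then at least the $(i+2k)$th of $\bY_{\cZ'}$, whence
$\|\bY_\cZ\|_F^2\geq\|\bY_\cZ\|_{(k)}^2+\|\bY_{\cZ'}\|_F^2-3k\|\bY_{\cZ'}\|^2$. Take expectations.

(c) Let $\bA=\bG_1-\bI$, $\bB=\bG_2-\bI$ and $\theta=\kappa/(1+\kappa)$. Then
\begin{equation}
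D=\sum_{j\geq1}(-1)^j\tr\bB^j(\bB-\bA),\qquad H=\log\det(\bI+\theta\bA+(1-\theta)\bB)-\log\det(\bI+\bB).
\label{e:series}
\end{equation}
Each trace is a sum over closed walks, and deleting $z$ removes the walks that visit $z$. Those of $\tr\bB\bA$ weigh at least $2\tau^3$. By the bound on row sums, all the others weigh $O(\tau^4)$ in total. Each determinant in $H$ changes by a Schur complement, which is $1-O(\tau^2)$.
\end{proof}

\subsection{Removing clusters}

\begin{prop}
\label{p:separation}
There are $\kappa_1,c,C$ such that, for $\kappa\in[\kappa_1,\infty]$ and $C/\kappa<\tau\leq c$, every finite $\cZ$ has a subset $\cZ'$ with
$$
\tau(\cZ')\leq\tau,\qquad E_\kappa(\cZ)\geq E_\kappa(\cZ')+\tfrac12\tau^3|\cZ\setminus\cZ'|.
$$
\end{prop}

We first show that very close points leave a trace on the spectrum of $\bT$. This is the only place where the bound $M$ is used.

\begin{lemma}
\label{l:close}
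There is $\delta\in(0,1)$ such that, if $n$ points of $\cZ$ each have overlap $>1/2$ with some other point of $\cZ$, then $\bT$ has at least $\delta n$ eigenvalues $\leq1-\delta$.
\end{lemma}

\begin{proof}
Call $z$ \emph{heavy} if $|\cZ\cap B(z,1)|\geq K_0$. If $d\geq3$, take $K_0=M+1$, so that no point is heavy. If $d=2$, take $K_0$ from Lemma~\ref{l:heavy} in Appendix~\ref{a:clusters}, which settles the case where $n/2$ points are heavy.

Otherwise, $n/2$ of our points are not heavy. For any fixed $\ell$, we can select a fixed fraction of them, say $z_1,\dots,z_j$, at mutual distances at least $\ell$. Let $z_i'$ have overlap $t_i>1/2$ with $z_i$, and let $v_i=(\mathbf 1_{z_i}-\mathbf 1_{z_i'})/|z_i-z_i'|\in\R^\cZ$. For $p=1,2$, we have $v_i^T\bG_pv_i\in[1,4]$, and
$$
\frac{v_i^T\bG_1v_i}{v_i^T\bG_2v_i}=\frac1{1+t_i}<\frac23 .
$$
By the mean value theorem, $|v_i^T\bG_pv_k|\leq Ce^{-|z_i-z_k|^2/2}$. For $\ell$ large, we get $v^T\bG_1v\leq\frac34v^T\bG_2v$ on the span of the $v_i$, so that $\bT$ has $j$ eigenvalues $\leq3/4$.
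\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:separation}]
By induction on $|\cZ|$, it is enough to find, when $\tau(\cZ)>\tau$, a proper subset that satisfies the energy inequality. Let $\tau_*\leq\tau_0$ be a small constant, fixed in Case 1 below. If $\tau(\cZ)\leq\tau_*$, delete one point and use Lemma~\ref{l:three}(c).

Now assume $\tau(\cZ)>\tau_*$. Let $\cZ_0=\cZ$, and obtain $\cZ_i$ from $\cZ_{i-1}$ by deleting a point of a closest pair, with $\cZ_i=\emptyset$ for $i\geq m$. The numbers $\tau_i=\tau(\cZ_{i-1})$ are nonincreasing. Let $n\geq1$ of them exceed $\tau_*$, and $n_0$ of them exceed $1/2$. We claim that, for a constant $J$,
\begin{equation}
D(\cZ)-D(\cZ_k)\geq cn\qquad\text{for some }k\in[n,Jn].
\label{e:claim}
\end{equation}
This suffices. Indeed, the summand of $H$ is monotone in $\lambda$ and bounded by $C\log\kappa$, so that interlacing gives $|H(\cZ)-H(\cZ_k)|\leq Ck\log\kappa$. Thus $E_\kappa(\cZ)-E_\kappa(\cZ_k)\geq ck/(2J)$ for $\kappa$ large.

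\emph{Case 1: $n_0\geq n/2$.} We take $k=n$. By Lemma~\ref{l:close}, $\bT$ has at least $\delta n/2$ eigenvalues $\leq1-\delta$. Let $\delta_1=\delta^2/16$. If at least $2^{-d/2}\delta_1n$ eigenvalues are $\geq1+\delta_1$, then \eqref{e:claim} follows from Lemma~\ref{l:three}(a,b), provided $\tau_*$ is small. Otherwise, write
$$
\lambda-1=g(\lambda)+(\lambda-1-\delta_1)_+-(1-\delta_1-\lambda)_+,
$$
where $g$ is $\lambda-1$ clipped to $[-\delta_1,\delta_1]$. For $\tau_*$ small, the eigenvalues attached to $\cZ_n$ are within $\delta_1$ of $1$, so that only $g$ sees them. By interlacing, $\sum g(\lambda_i)$ increases by at most $\delta_1n$ from $\cZ_n$ to $\cZ$. For $\cZ$, the second term sums to at most $\delta_1n$, and $(1-\delta_1-\lambda)_+$ sums to at least $\delta^2n/4$. Hence $D(\cZ)-D(\cZ_n)\geq\delta^2n/8$. This fixes $\tau_*$.

\emph{Case 2: $n_0<n/2$.} The points deleted at steps $n_0+1,\dots,n$ are $\sqrt{\log2}$-separated, and each has a partner with overlap $t\in(\tau_*,1/2]$. We repeat the argument of Lemma~\ref{l:close} with $v_i=\mathbf 1_{z_i}+\mathbf 1_{z_i'}$, whose Rayleigh quotient is $(1+t)/(1+t^2)\geq1+2\tau_*/5$. This gives $cn$ eigenvalues $\geq1+\tau_*/4$. By the three parts of Lemma~\ref{l:three}, there is $c_1>0$ such that, for $n\leq j\leq k$,
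$$
D(\cZ)-D(\cZ_k)\geq2c_1n-C_1j\,\tau_{j+1}^3+\sum_{j<i\leq k}\tau_i^3 .
$$
If $C_1j\tau_{j+1}^3\leq c_1n$ for some $j\in[n,Jn)$, take $k=j$. If not, then
$$
\sum_{n<i\leq Jn}\tau_i^3\geq \frac{c_1n}{C_1}\log J\geq C_1n
$$
for a large integer $J$, and we take $j=n$, $k=Jn$.
\end{proof}

\section{Crystallization}
\label{s:crystal}

In this section, $\Lambda=\Lambda_d$ and $a$ is a large candidate spacing. We set
$$
b=a^2,\qquad\eps=e^{-b},\qquad\beta=1/(\kappa\eps),
$$
and assume $\beta\leq4$. For $\kappa=\infty$ we take $\beta=0$ and $\theta=1$. We consider finite sets $\cX$ such that $\tau(a\cX)\leq b\eps$, that is, with squared distances at least $1-(\log b)/b$. The symbol $o(\cdot)$ refers to $a\to\infty$, uniformly in $\cX$ and $\beta$. The plan of controlling long-range terms by defects and bond strains is due to Theil \cite{The06}; see also \cite{FlTh15}.

\subsection{Perfect packings}

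The kissing numbers in dimensions $d=2,3,4,8$ are $k_d=6,12,24,240$ \cite{CoSl99,Mus08}. A \emph{perfect packing} is a nonempty $1$-separated set in which each point has $k_d$ others at distance $1$. For $d=3$, Hales \cite{Hal12} proved that these are the close-packed stackings of triangular layers, in which each point sees either the face-centered cubic (fcc) or the hexagonal close-packed (hcp) pattern.

For $d=2,4,8$, the only kissing configuration of size $k_d$, up to isometry, is the set of minimal vectors, or \emph{roots}, of $\Lambda$; see \cite{LaLeMu24} and \cite[Chapter 14]{CoSl99}. It follows that perfect packings are copies of $\Lambda$. Indeed, the root system at a neighbour $x+v$ of $x$ contains the roots $w$ at $x$ with $w\cdot v\leq-1/2$. These generate the lattice, so the two root systems coincide. The packing thus contains a copy of $\Lambda$, which leaves no room for another point.

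In all cases, the Delaunay cells are regular simplices and cross-polytopes with unit edges \cite[Chapter 21]{CoSl99}. The covering radius is therefore at most $1/\sqrt2$. The edge framework of each cell is infinitesimally rigid \cite{Whi84}, and hence so is that of any facet-connected union of cells.

By compactness, we can fix $\eta\in(0,1/100)$ such that no point of a $(1-\eta)$-separated set has more than $k_d$ others within distance $1+\eta$. A \emph{bond} $x\sim y$ is a pair of points of $\cX$ at distance at most $1+\eta$, and its \emph{strain} is $\delta_{xy}=|x-y|^2-1$. We measure defects by
$$
u(x)=k_d-\#\{y:y\sim x\}+\sum_{y\sim x}\delta_{xy}^2\geq0,\qquad U=\sum_{x\in\cX}u(x).
$$

\begin{lemma}
\label{l:rigid}
There are constants $C_2,C_3$ such that, for all $x\in\cX$, the following hold.
\begin{enumerate}
\item[(a)] Let $\sigma(x)^2=\sum_{y\in B(x,C_2)}u(y)$, and call $x$ \emph{fine} if $C_2\sigma(x)\leq10^{-3}$. If $x$ is fine, there are a perfect packing $P\ni x$ and a map $P\cap B(x,10)\to\cX$ that moves points by at most $C_2\sigma(x)$.
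\item[(b)] Let $u'(x)=u(x)+1$ if $d=3$, $x$ is fine and $P$ has the hcp pattern at $x$, and $u'(x)=u(x)$ otherwise. For an integer $r\geq6$, let $\sigma_r(x)^2=\sum_{y\in B(x,C_3r)}u'(y)$, and call $x$ \emph{$r$-good} if $C_3r^2\sigma_r(x)\leq10^{-3}$. If $x$ is $r$-good, there is a map $\chi:\Lambda\cap B(0,10r)\to\cX$, with $\chi(0)=x$, that is uniformly within $C_3r^2\sigma_r(x)$ of an isometry.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the sum of $u$ over larger and larger balls around $x$ tends to $0$, a subsequence of the configurations converges locally to a perfect packing. For $C_2$ large, we thus get a matching on $B(x,13)$ with as small an error as we wish. The cells that meet the open ball of radius $11$ form an infinitesimally rigid framework, of one of finitely many types. The map from its vertices, modulo isometries, to its squared edge lengths is then an immersion. After moving $P$ by an isometry, the error is $O(\sigma(x))$.

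(b) By (a), around every point of $\cX\cap B(x,C_3r/2)$, some isometry matches a ball of radius $3$ of $\Lambda$ into $\cX$ with error $O(\sigma_r(x))$. Join $0$ to $v\in\Lambda\cap B(0,10r)$ by $O(r)$ root steps, and follow this path in $\cX$. At each step, the new isometry can be composed with a symmetry of $\Lambda$ so that it differs from the previous one by $O(\sigma_r(x))$ on a unit ball. The accumulated difference at $v$ is $O(r^2\sigma_r(x))$.
\end{proof}

We call $\chi$ a \emph{chart} at $x$. By the bound on the covering radius, its range contains $\cX\cap B(x,10r-1)$, and likewise in (a). Following root steps from $0$, one sees that the charts at $x$ are the maps $\chi\circ o$, with $o$ in the point group $\cO$ of $\Lambda$. We write $U'=\sum_xu'(x)=U+n_{\rm hcp}$, and note that
\begin{equation}
\sum_x\sigma_r(x)^2\leq Cr^dU',\qquad\#\{x\text{ not $r$-good}\}\leq Cr^{d+4}U'.
\label{e:count}
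\end{equation}

\subsection{From determinants to bonds}

Expand the logarithms in \eqref{e:series}, and then all the traces. This writes $\eps^{-3}E_\kappa(a\cX)=\eps^{-3}D+\beta\eps^{-2}H$ as a sum of \emph{terms}. A term $\gamma$ consists of a closed walk $x_0,\dots,x_n=x_0$ with $x_i\neq x_{i-1}$, said to be \emph{based} at $x_0$, of exponents $p_i\in\{1,2\}$, and of $q=3$ or $q=2$ according to whether it comes from $D$ or $H$. When $q=3$, we have $p_1=\dots=p_{n-1}=2$. The weight of the term is
$$
w(\gamma)=c_{p,q}\,\eps^{\nu(\gamma)},\qquad\nu(\gamma)=N(\gamma)-q,\qquad N(\gamma)=\sum_ip_i|x_i-x_{i-1}|^2,
$$
where $|c_{p,q}|\leq4$ does not depend on the walk. We have $\sum_ip_i\geq q+1$, except for $\tr\bB\bA$ in $D$ and $\tr\bA^2$ in $H$. Setting apart the contribution of the bonds to these two traces, we get
\begin{equation}
\eps^{-3}E_\kappa(a\cX)=\sum_{\rm bonds}(2s^3-\beta\theta^2s^2)+\cR(\cX),\qquad s=e^{-b\delta},
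\label{e:split}
\end{equation}
where $\delta$ is the strain of the bond. From now on, ``term'' means a term of $\cR$. Since $\sum_{y\neq x}\eps^{|x-y|^2/1000}=o(1)$, the sum of $\eps^{N/1000}$ over the terms based at a point is at most $1$. Consequently,
\begin{equation}
\text{the terms based at a point with }\nu\geq\nu_0\geq1\text{ have total absolute weight }O(\eps^{0.99\nu_0}).
\label{e:tail}
\end{equation}
In $\Lambda$ itself, $\nu$ is a positive integer. Summing over the terms of $\Lambda$ based at $0$, we define
$$
\cR_\Lambda=\sum_\gamma w(\gamma)=O(\eps),\qquad f=-\frac{2b}{k_d}\sum_\gamma N(\gamma)w(\gamma)=O(b\eps).
$$
The next lemma says that all the many-body terms together act as a small constant force on the bonds.

\begin{lemma}
\label{l:resum}
Assume $\beta\geq2$ if $d=3$. Then
$$
\cR(\cX)\geq|\cX|\,\cR_\Lambda+f\sum_{\rm bonds}\delta-o(U)+c\,\eps^{8/3}n_{\rm hcp}.
$$
\end{lemma}

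\begin{proof}
\emph{Step 1: averaging over charts.} Fix $r\geq6$, and write $\approx$ for equality up to $O(r^CU')$. Let $\delta_\chi(v,v')=|\chi(v)-\chi(v')|^2-|v-v'|^2$ and
$$
F(v)=|\cO|^{-1}\sum_\chi\delta_\chi(0,v),
$$
where the sum is over all charts at all $r$-good points. The function $F$ is $\cO$-invariant. Since $\cO$ is transitive on roots, \eqref{e:count} gives $F(e)\approx\frac2{k_d}\sum_{\rm bonds}\delta$ for every root $e$. The change of base point $\chi\mapsto\chi(v+\cdot)$ is a bijection between charts, except for $O(r^CU')$ charts that come near a point that is not $r$-good. Hence
\begin{equation}
|\cO|^{-1}\sum_\chi\delta_\chi(v,v')\approx F(v'-v)\qquad\text{if }|v|,|v'-v|\leq4r.
\label{e:shift}
\end{equation}
Now recall Euler's quadrilateral identity, with indices modulo $4$:
\begin{equation}
|y_1-y_3|^2+|y_2-y_4|^2=\sum_{i=1}^4|y_i-y_{i+1}|^2-|y_1-y_2+y_3-y_4|^2 .
\label{e:euler}
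\end{equation}
Apply it to the images of $0,v,v+e,e$ under a chart at $x$. The last square is $O(r^4\sigma_r(x)^2)$, so that \eqref{e:count} and \eqref{e:shift} give $F(v+e)+F(v-e)\approx2F(v)+2F(e)$.

Let $\tilde F(v)=F(v)-|v|^2F(e)$. For $|v|\leq r$, the sequence $j\mapsto\tilde F(v-je)$, $|j|\leq2r+1$, has second differences $\approx0$. It is also symmetric about $j=v\cdot e$, because the reflection along $e$ belongs to $\cO$. Its first differences are therefore $\approx0$. Every nonzero $v\in\Lambda$ can be joined to $0$ by $O(|v|^2)$ root steps without increasing its norm, so that
\begin{equation}
F(v)\approx\frac{2|v|^2}{k_d}\sum_{\rm bonds}\delta\qquad\text{for }|v|\leq r.
\label{e:quadratic}
\end{equation}

\emph{Step 2: one lattice term.} Let $\gamma$ be a term of $\Lambda$, with vertices $v_0=0,v_1,\dots,v_n$, and let $r=r_\gamma=\max(6,N(\gamma))$. Then $w(\chi\gamma)=w(\gamma)\exp(-b\sum_ip_i\delta_\chi(v_{i-1},v_i))$. The sum in the exponent is $O(r^C\sigma_r(x))$, and is at most $0.005N(\gamma)\leq0.02\nu(\gamma)$ in absolute value. Taylor's formula, with \eqref{e:count}, \eqref{e:shift} and \eqref{e:quadratic}, yields
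\begin{equation}
|\cO|^{-1}\sum_\chi w(\chi\gamma)=w(\gamma)\Big(|\cX|-\frac{2b}{k_d}N(\gamma)\sum_{\rm bonds}\delta\Big)+O\big(r^Cb^2\eps^{0.98\nu(\gamma)}U'\big).
\label{e:oneterm}
\end{equation}

\emph{Step 3: summation.} Call a term \emph{long} if $\nu\geq2.8$, and \emph{short} otherwise. Charts respect this distinction. Let $r(x)$ be the largest $r$ for which $x$ is $r$-good, and $r(x)=0$ if there is none. A term based at $x$ is either the image, under a fixed chart at $x$, of a lattice term with $r_\gamma\leq r(x)$, or it has $N\geq0.99\,r(x)$. By \eqref{e:count} and \eqref{e:tail}, the long terms that are not such images weigh at most
$$
C\sum_{r\geq0}(r+6)^{d+4}\,\eps^{0.99\max(2.8,\ 0.99r-3)}\,U'=O(\eps^{2.7}U').
$$
The sum of the images does not depend on the chart chosen at each point. It is thus the sum of the left-hand sides of \eqref{e:oneterm} over the long lattice terms, and the errors again add up to $O(\eps^{2.7}U')$. So the long terms contribute their share of $|\cX|\cR_\Lambda+f\sum\delta$, up to $O(\eps^{2.7}U')$.

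Only $O(1)$ short terms are based at each point, and each has weight $o(1)$, since $\nu\geq4\eta$. If $d\neq3$, then $U'=U$. The short terms based at points that are not $6$-good then weigh $o(U)$, and \eqref{e:oneterm} handles the others with error $o(U)$. If $d=3$, we show in Appendix~\ref{a:stack} that the short terms contribute at least their share, minus $o(U)$, plus $c\eps^{8/3}n_{\rm hcp}$. Since $8/3<2.7$, the lemma follows.
\end{proof}

\subsection{The energy inequality}
\label{s:end}

Let $\alpha_1=\beta\theta^2/3$ and $\alpha_2=1-\alpha_1-f/(6b)$. The coefficient $\alpha_2$ plays the role of a pressure. Let $e_\Lambda=\frac{k_d}2(2-\beta\theta^2)+\cR_\Lambda$ be the value per point of \eqref{e:split} on $\Lambda$. When $d=2$, let $\vol(\cZ)$ be the area of $\bigcup_{z\in\cZ}B(z,a)$ divided by $\sqrt3a^2/2$.

\begin{prop}
\label{p:energy}
There is $a_0$ with the following property. Let $a\geq a_0$, $\kappa\in[\kappa_1,\infty]$ and $\beta\leq4$. Assume that $\alpha_2=0$, or that $d=2$ and $\alpha_2\geq0$. Then every $m$-point set $\cZ$ has a subset $a\cX$ such that $\tau(a\cX)\leq b\eps$ and
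\begin{equation}
\eps^{-3}E_\kappa(\cZ)+18b\,\alpha_2\,(\vol(\cZ)-m)\geq m\,e_\Lambda+c\,\big(m-|\cX|+U+\eps^{8/3}n_{\rm hcp}\big).
\label{e:energy}
\end{equation}
\end{prop}

\begin{proof}
Apply Proposition~\ref{p:separation} with $\tau=b\eps\geq b/(4\kappa)$. Each deleted point lowers $\eps^{-3}E_\kappa$ by at least $b^3/2$, which dominates $|e_\Lambda|+18b\alpha_2=O(b)$, and deletions do not increase $\vol$. We may thus assume that $\cZ=a\cX$. Note that $\alpha_2=0$ forces $\beta\geq2$, so that Lemma~\ref{l:resum} applies. For each bond,
$$
2s^3-\beta\theta^2s^2+f\delta=\alpha_1(2s^3-3s^2)+2\alpha_2s^3+\frac f{3b}(s^3+3b\delta).
$$
As $s\leq b$, the last summand is $f/(3b)+o(\delta^2)$. There are $k_dm/2-O(U)$ bonds, and $\alpha_1+\alpha_2=1+o(1)$. By \eqref{e:split} and Lemma~\ref{l:resum}, it is then enough to prove
\begin{align}
\sum_{\rm bonds}(2s^3-3s^2)&\geq-k_dm/2+cU,\label{e:sticky}\\
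\sum_{\rm bonds}2s^3+18b\,(\vol(\cZ)-m)&\geq6m+cU\qquad(d=2).\label{e:pressure}
\end{align}
Inequality \eqref{e:sticky} follows from $2s^3-3s^2+1=(s-1)^2(2s+1)\geq c\delta^2$.

For \eqref{e:pressure}, let $v(x)$ be the area of the part of the Voronoi cell of $x\in\cX$ that lies in $B(x,1)$, divided by $\sqrt3/2$. Then $\vol(\cZ)=\sum_xv(x)$, and we claim that
\begin{equation}
\sum_{y\sim x}s_{xy}^3-6+18b\,(v(x)-1)\geq u(x).
\label{e:cell}
\end{equation}
Let $\eta_1$ be small, and first assume $u(x)\leq\eta_1$. Then $x$ has six bonds, with small strains $\delta_i$. By separation, the angles $\vartheta_i$ between them are close to $\pi/3$, and no other point affects the cell. The area is a smooth function of $(\delta,\vartheta)$. At $\delta=0$, it equals $\frac14\sum\tan(\vartheta_i/2)\geq\sqrt3/2+c|\vartheta-\pi/3|^2$, and its derivative in $\delta_i$ is $\sqrt3/12+O(|\vartheta-\pi/3|)$. Hence $v(x)\geq1+\frac16\sum\delta_i-C\sum\delta_i^2$. The left-hand side of \eqref{e:cell} is then at least
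$$
\sum_i\big(e^{-3b\delta_i}-1+3b\delta_i-Cb\delta_i^2\big)\geq\sum_ib\,\delta_i^2\big(c\min(b,|\delta_i|^{-1})-C\big)\geq u(x),
$$
for $\eta_1$ small and $b$ large.

Now assume $u(x)>\eta_1$. In a $1$-separated planar set, each Voronoi cell has area at least $\sqrt3/2$, with equality only for the regular hexagon \cite{Fej53}. The same is true of its part in $B(x,1)$, as one sees by adding points until the set is maximal. By compactness, $v(x)\geq1+c$ for $a$ large. Since $u$ is bounded, \eqref{e:cell} follows for $b$ large.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:plane} and \ref{t:higher} and of Corollary~\ref{c:gauss}]
Let $\kappa_0=\max(\kappa_1,e^{a_0^2})$, and let $\rho_0$ be the density of $a_0\Lambda_2$. For $\kappa_0\leq\kappa<\infty$, the function $\alpha_2=1-\beta\theta^2/3+O(\eps)$ is continuous in $a$. It is positive at $a_0$, and negative when $\beta=4$. Let $a_\kappa$ be its first zero. There, $\beta\to3$ as $\kappa\to\infty$, which means $a_\kappa^2=\log(3\kappa)+o(1)$. For $E_\infty$, we always have $\alpha_2>0$. Proposition~\ref{p:energy} thus applies to the spacing $a$ in each statement. From here on, implied constants may depend on $\kappa,\rho,r,\zeta$.

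The density of $a\Lambda$ is at least $\rho$. Some cube inside $\Omega$ therefore contains $m'\in[m-O(R^{d-1}),m]$ points of $a\Lambda$. By \eqref{e:tail}, this set has energy $m\eps^3e_\Lambda+O(R^{d-1})$. It satisfies $Q_\cZ(x,x)\leq2\sum_zL(x,z)^2$, so that its slack in \eqref{e:flat} is $O(R^{d-1})$. Completing it to $m$ points, by lattice points if $d\geq3$, can only decrease both criteria. By \eqref{e:flat}, any near-minimizer thus has energy at most $m\eps^3e_\Lambda+O(R^{d-1})$.

If $\alpha_2>0$, then $a=a_\rho$, and $\vol(\cZ)\leq\rho(R+2a)^2=m+O(R)$. In all cases, \eqref{e:energy} gives $m-|\cX|+U'=O(R^{d-1})$. By Lemma~\ref{l:rigid}(b), for a suitable fixed $r'$, the point $ax$ is $(r,\zeta)$-regular as soon as $\sigma_{r'}(x)$ is small enough and no deleted point is within distance $r$. By \eqref{e:count}, this fails for $O(R^{d-1})$ points.

For the corollary, \eqref{e:flat} still holds, with slack at most $C\kappa R^{-2}\int|x|^2Q_\cZ(x,x)dx$. We compare with $m$ points of $a_\kappa\Lambda_2$ that fill a square around the origin, for which this slack is $O(m^2/R^2)$, and conclude in the same way with $\alpha_2=0$.
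\end{proof}

\section{The case of many pseudo-inputs}
\label{s:many}

We now show that lattices cease to be optimal when the density grows. The ingredients are known: the upper bound is by volume sampling \cite{GuSi12,BuRaWi19}, and the obstruction for lattices is aliasing, as in \cite{KuAgHa05}. For bandlimited functions, a similar advantage of nonlattice sets was shown in \cite{MaMe10}.

Let $\Delta_d$ be the largest density of a lattice packing of balls in $\R^d$, so that $\Delta_d<1$ for $d\geq2$. We parametrize densities by
$$
\varrho(s)=(2\pi)^{-d}\,\big|\{\omega:|\omega|^2\leq8s\}\big|,
$$
which is proportional to $s^{d/2}$.

\begin{prop}
\label{p:many}
Let $d\geq2$, $s\geq2$, $\kappa>0$ and $m=\lfloor\varrho(s)R^d\rfloor$. For $R$ large, and with constants that depend only on $d$, the following hold.
\begin{enumerate}
\item[(i)] If $\cZ$ is drawn from the DPP conditioned on having $m$ points, then
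$$\E\Gap(\cZ)\leq\E\Wid(\cZ)\leq C\kappa\,s^{d/2}e^{-s}R^d.$$
\item[(ii)] Every $m$-point set has $\Gap(\cZ)\geq c\,h(\kappa e^{-s-1})R^d$.
\item[(iii)] If $\cZ$ lies in a translate of a lattice of density at most $\varrho(s)$, then
$$\Wid(\cZ)\geq c\,tR^d,\qquad\Gap(\cZ)\geq c\,h(t)R^d,\qquad t=\kappa\exp(-\Delta_d^{2/d}s-C\sqrt s).$$
\end{enumerate}
\end{prop}

\begin{proof}
The operator $\cL$ is the compression to $\Omega$ of the Fourier multiplier $\kappa\varphi$. By Szeg\H{o}'s theorem \cite{Lan75}, $R^{-d}\tr g(\cL)\to(2\pi)^{-d}\int g(\kappa\varphi)$ for piecewise continuous $g$ with $g(t)=O(t)$. The inequality $\det(\cI+\cL)\leq\det(\cI+\cQ_\cZ)\det(\cI+\cL-\cQ_\cZ)$, already used in \cite{BaTi15}, gives
$$
\tr h(\cL-\cQ_\cZ)\leq\Gap(\cZ)\leq\Wid(\cZ).
$$

(i) Let $\ell_1\geq\ell_2\geq\dots$ be the eigenvalues of $\cL$, and $e_k$ their elementary symmetric functions. The density of $\cZ$ is proportional to $\det\bG_2(\cZ)$, and $\det\bG_2(\cZ)\,(L-Q_\cZ)(x,x)=\det\bG_2(\cZ\cup\{x\})$. Hence, for $j\leq m$,
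$$
\E\Wid(\cZ)=(m+1)\frac{e_{m+1}}{e_m}\leq\frac{m+1}{m+1-j}\sum_{i>j}\ell_i,
$$
because any $m+1$ indices include at least $m+1-j$ that exceed $j$. Take $j=\lfloor\varrho(s-1)R^d\rfloor$. The first factor is at most $Cs$, and the sum is at most $C\kappa s^{d/2-1}e^{-s}R^d$.

(ii) The operator $\cL$ has at least $(\varrho(s+1)-o(1))R^d$ eigenvalues above $\kappa e^{-s-1}$, and $\cQ_\cZ$ has rank $m$. So $\cL-\cQ_\cZ$ has at least $cR^d$ of them.

(iii) The eigenvalues of $\cL-\cQ_\cZ$ are the min-max values of $\int f^2d\mu/\|f\|_L^2$ over the functions $f$ that vanish on $\cZ$, where $\|\cdot\|_L$ is the norm of the reproducing kernel Hilbert space of $L$. Let $\cZ\subset x_0+\Gamma$. The dual lattice $\{\omega:\omega\cdot\Gamma\subset2\pi\mathbb{Z}\}$ has covolume at most $(2\pi)^d\varrho(s)$, so it contains a nonzero vector of length at most $2\Delta_d^{1/d}\sqrt{8s}$. Some multiple $2\omega_0$ of this vector satisfies $2\leq|\omega_0|\leq\Delta_d^{1/d}\sqrt{8s}+4$.

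Fix a real Schwartz function $g$, with spectrum in the unit ball, whose translates by some fixed lattice $\Gamma_0$ are orthonormal. The functions
$$
f_y(x)=\sqrt2\,g(x-y)\sin(\omega_0\cdot(x-x_0)),\qquad y\in\Gamma_0\cap\Omega,
$$
vanish on $\cZ$, are orthonormal in $L^2(\R^d)$, and have spectrum in $B(0,|\omega_0|+1)$. Their Gram matrix in $L^2(\Omega)$ is at most the identity, and its normalized trace tends to $1$, uniformly in $\Gamma$ and $x_0$. Half of its eigenvalues are thus at least $1/2$. On the corresponding subspace, $\int f^2d\mu\geq\frac\kappa2\|f\|_L^2\min_{B(0,|\omega_0|+1)}\varphi\geq t\|f\|_L^2$. So $\cL-\cQ_\cZ$ has $cR^d$ eigenvalues $\geq t$.
\end{proof}

Since $h(t)\geq t/4$ for $t\geq1$, there is $s_1(d)$ such that, for $s_1\leq s\leq\log\kappa$, every lattice has a gap $e^{cs}$ times larger than the optimum. For the width, this holds for all $s\geq s_1$. In the plane, Theorem~\ref{t:plane} and Proposition~\ref{p:many} thus prove a change of regime between the densities $\rho_0$ and $\varrho(s_1)$, neither of which depends on $\kappa$.

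By Szeg\H{o}'s theorem again, the DPP has $(1+o(1))\varrho(\log\kappa)$ points per unit volume, as $R\to\infty$ and then $\kappa\to\infty$. Suppose we use $\alpha$ pseudo-inputs per expected data point, so that $s\sim\alpha^{2/d}\log\kappa$. The optimal gap per unit volume then tends to $0$ if $\alpha>1$, and to infinity if $\alpha<1$. For lattices, it tends to infinity as long as $\alpha<1/\Delta_d$. This is about $1.10$ for $d=2$, $1.35$ for $d=3$, and $3.94$ for $d=8$.

\section{Discussion}
\label{s:discussion}

We have shown that the grids produced by optimizing pseudo-inputs reflect a property of the global optimum. When pseudo-inputs are sparse, they crystallize on the triangular lattice, and on its analogues in dimensions $3$, $4$ and $8$. When they are just numerous enough for accurate inference on a strongly repulsive DPP, every lattice is beaten by a sample of the DPP itself.

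Our results have three limitations. First, the constants $\kappa_0$ and $\rho_0$ come from compactness arguments, and we do not claim that the experiments of \cite{BaTi15} fall within their range. Second, crystallization is meant locally, so that a few grains with different orientations are not excluded. Third, in dimension $d\geq3$ we bound the number of points per unit ball; an extension of Lemma~\ref{l:heavy} would remove this restriction. Finally, Proposition~\ref{p:many} does not settle the gap when $\kappa$ is fixed and the density tends to infinity, because $h(t)$ is then of order $t^2$. It would be interesting to know whether the triangular lattice becomes optimal again in that limit.

\appendix

\section{On dense clusters in the plane}
\label{a:clusters}

\begin{lemma}
\label{l:heavy}
There is $K_0$ such that, if $n$ points $z$ of a finite set $\cZ\subset\R^2$ satisfy $|\cZ\cap B(z,1)|\geq K_0$, then $\bT$ has at least $n/(3200K_0)$ eigenvalues $\leq0.98$.
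\end{lemma}

\begin{proof}
Let $K_0$ be a large power of $4$. A \emph{cluster} is a set $\cS$ of $K=K_0r^2$ points in a ball of radius $r\geq1$.

\emph{Localization.} For $f=\sum_{z}c_zL(\cdot,z)$, define
$$
\Phi_f(w)=\sum_zc_z\exp(2w\cdot z-2|z|^2-|w|^2/2),\qquad w\in\mathbb{C}^2.
$$
Then $f(x)=\Phi_f(2x)$ and $\langle f,g\rangle_L=\pi^{-2}\int_{\mathbb{C}^2}\Phi_f\overline{\Phi_g}$. Let $f$ have norm $1$ and be built on a cluster $\cS$ centered at $0$. Let $p$ be a polynomial with $p(2z)=e^{2w\cdot z}$ for $z\in\cS$. The reproducing property of the Fock space gives $|\Phi_f(w)|\leq e^{-|w|^2/2}\|p\|$, where $\|p\|^2=\pi^{-2}\int_{\mathbb{C}^2}|p(v)|^2e^{-|v|^2}dv$.

We choose for $p$ a polynomial in the single variable $y=w\cdot v/|w|$, namely the Hermite interpolant of $e^{|w|y}$ at the $K$ nodes $y_j=2w\cdot z_j/|w|$. In its Newton form, the $k$th divided difference is at most $|w|^ke^{2r|w|}/k!$ in modulus. Since $\|y^k\|=\sqrt{k!}$ and $|y_j|\leq2r$, we have $\|\prod_{j\leq k}(y-y_j)\|\leq\sqrt{k!}\,e^{2r\sqrt k}$. Therefore
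$$
|\Phi_f(w)|^2\leq K\,e^{4r(|w|+\sqrt K)}\,e^{-|w|^2}\sum_{k<K}\frac{|w|^{2k}}{k!}.
$$
By the Chernoff bound for the Poisson law, there is an absolute constant $c_0>0$ such that, for $K_0$ large,
\begin{equation}
|\Phi_f(w)|^2\leq e^{-c_0|w|^2}\qquad\text{whenever }|w|^2\geq1.1K.
\label{e:loc}
\end{equation}

\emph{One cluster.} We have $\sum_i\lambda_i(\cS)=\frac4\pi\int Q_\cS(x,x)dx$, and $Q_\cS(x,x)$ is the supremum of $|f(x)|^2$ over the functions $f$ above. By \eqref{e:loc}, the complement of the disc $\Omega_0=\{4|x|^2\leq1.1K\}$ contributes $O(1)$. The disc contributes the trace of an operator of rank $K$ that is dominated by the compression $\cL_0$ to $\Omega_0$ of the multiplier $\varphi$. For $t=2e^{-2}$, Jensen's inequality bounds this trace by
$$
tK+\tr(\cL_0-t)_+\leq tK+\frac{|\Omega_0|}{(2\pi)^2}\int(\varphi-t)_+=\big(2e^{-2}+1.1(1-3e^{-2})\big)K<0.93K.
$$
Hence $\sum_i\lambda_i(\cS)\leq0.94K$ for $K_0$ large.

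\emph{Many clusters.} For each of our $n$ points $z$, let $r_z$ be the largest $r\in\{1,2,4,\dots\}$ with $|\cZ\cap B(z,r)|\geq K_0r^2$. Choose a cluster $\cS_z\subset\cZ\cap B(z,r_z)$ with $K_z=K_0r_z^2$ points. By Vitali's lemma, we can select disjoint balls $B(z,2\sqrt{K_z})$ whose fourfold dilates cover the $n$ points. By maximality of $r_z$, such a dilate contains at most $64K_0K_z$ points of $\cZ$. The union $\cS$ of the selected clusters thus has at least $n/(64K_0)$ points.

Let $f,g$ have norm $1$ and be built on selected clusters with centers $z\neq z'$. Every $w\in\mathbb{C}^2$ is at distance at least $|z-z'|$ from $2z$ or from $2z'$. Translating $f$ translates $|\Phi_f|$, so that \eqref{e:loc} and the Cauchy--Schwarz inequality give $|\langle f,g\rangle_L|\leq Ce^{-c|z-z'|^2}$, with constants independent of $K_0$. The centers are $4\sqrt{K_0}$-separated. For $K_0$ large, it follows that $\bG_2(\cS)\succeq0.99\bigoplus_z\bG_2(\cS_z)$, and
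$$
\sum_i\lambda_i(\cS)\leq\frac1{0.99}\sum_z\sum_i\lambda_i(\cS_z)\leq0.95\,|\cS|.
$$
At least $0.02|\cS|$ of the $\lambda_i(\cS)$ are then $\leq0.98$. By interlacing, $\bT$ has at least as many eigenvalues $\leq 0.98$.
\end{proof}

\section{On stacking faults in dimension three}
\label{a:stack}

We treat here the short terms in the proof of Lemma~\ref{l:resum} when $d=3$. There are $O(U)$ points that are not fine, and the short terms based at them weigh $o(U)$. At a fine point $x$, the short terms are the images of the terms with $\nu<3$ in the stacking $P$ of Lemma~\ref{l:rigid}(a). Squared distances in $P$ are $1$, $2$, $8/3$, or at least $3$, and the pairs at squared distance $2$ are the diagonals of the octahedral cells. The condition $N<q+3$ leaves two families.

The first family has $\nu\in\{1,2\}$. Its walks go back and forth along a bond or a diagonal, or are triangles with squared sides $(1,1,1)$ or $(1,1,2)$, or are closed walks of four bonds. In any stacking, each bond lies in four triangles, two tetrahedra and two octahedra. By \eqref{e:euler}, a cycle of four bonds either has a bond as a chord, or is one of the three squares of an octahedron. The numbers of walks of each type through a given point, bond or diagonal are therefore the same as in the fcc lattice.

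We expand these weights to first order in the squared lengths. The total error is $O(b^2\eps^{0.9})\sum_x\sigma(x)^2=o(U)$. Applying \eqref{e:euler} to the three squares of an octahedron near $x$ shows that the changes in its squared diagonals add up to half the total strain of its edges, up to $O(\sigma(x)^2)$. After this substitution, all but $O(U)$ bonds carry the same coefficient, which does not depend on the stacking. Considering a uniform dilation of $\Lambda_3$ identifies this coefficient as the share of the short terms in $f$. So the first family contributes the share of the short terms in $|\cX|\cR_\Lambda+f\sum\delta$, up to $o(U)$.

The second family has $\nu=8/3$, and consists of the triangles with squared sides $(1,1,8/3)$ in $\tr\bA^3$. Their coefficient $\beta\theta^3/3$ is positive. They do not occur in the fcc lattice. At a point $x$ with the hcp pattern, one of them is formed by $x$ and two neighbours that are mirror images in the layer of $x$. Its weight is at least
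$$
c\,\eps^{8/3}e^{-Cb\sigma(x)}\geq \tfrac c2\,\eps^{8/3}\big(1-C^2b^2\sigma(x)^2\big).
$$
The second family thus contributes at least $c\,\eps^{8/3}n_{\rm hcp}-o(U)$, as required. It is this three-body term of the log determinant that selects fcc among all stackings.

\end{document}
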